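\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathsf A}
\newcommand{\eps}{\varepsilon}
\newcommand{\thb}{\theta_{\mathrm b}}
\newcommand{\Drop}{\textsc{Drop}}
\newcommand{\Solve}{\textsc{Solve}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bx}{Box}

\title{\bf Sharp Sample Exponents for Derivative-free Stochastic Optimization with Deterministic Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Felice, Shashaani and Roberts proved almost sure convergence, without a rate, for minimizing a noisy derivative-free objective under $p$ deterministic equality constraints in $\R^d$. We give a multiscale trust-region method that converges almost surely under bounded variance, at a rate determined by $m=d-p$. It reaches accuracy $\eps$ with $\eps^{-\theta-o(1)}$ simulation calls, where $\theta=4$ for $m\le3$, $\theta=9/2$ for $m=4$, $\theta=5$ for $5\le m\le8$, and $\theta\le 6$ always. Curved feasible sets show that $9/2$ and $5$ cannot be lowered uniformly in $p$. With a bounded level set the exponent is below the usual value $6$ for every $m$, and for $m\ge20$ the optimal exponent is exactly $6-24/(m+12)$.
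\end{abstract}

\section{INTRODUCTION}

This paper concerns the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\ f(x):=\E[F(x,\xi)]\quad\text{subject to}\quad c(x)=0 .
\end{equation}
The map $c:\R^d\to\R^p$ and its Jacobian $\A$ are known. The objective is seen only through \emph{calls}, each returning $F(x,\xi)$ at a chosen $x$ for a fresh independent $\xi$. Put $m=d-p\ge1$ and $\M=c^{-1}(0)$. Let $\chi(x)=\|\A^{\mathrm N}(x)^\top\nabla f(x)\|$, where the columns of $\A^{\mathrm N}(x)$ are an orthonormal basis of $\ker\A(x)$. An \emph{$\eps$-solution} is a point with $\|c(x)\|\le\eps$ and $\chi(x)\le\eps$. Three assumptions are always in force.

\begin{assumption}\label{as:f}
The maps $\nabla f$ and $\A$ are Lipschitz with constants $\kappa_{Lg}$ and $\kappa_{Lc}$. Also $\|\nabla f\|\le\kappa_{\rm ug}$ and $f\ge f_{\min}$.
\end{assumption}
\begin{assumption}\label{as:c}
The set $\M$ is nonempty. There are $\kappa_c,\kappa_{\min},\kappa_{\max}>0$ such that the $p$ singular values of $\A(x)$ lie in $[\kappa_{\min},\kappa_{\max}]$ whenever $\|c(x)\|\le\kappa_c$.
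\end{assumption}
\begin{assumption}\label{as:n}
$\Var F(x,\xi)\le\sigma^2$ for all $x$.
\end{assumption}

A fourth, involving the initial point $x_0$, is used only where stated.

\begin{assumption}\label{as:b}
The set $\{x\in\M: f(x)\le f(x_0)+\kappa_{\rm ug}\dist(x_0,\M)+1\}$ lies in a ball $B(x_0,\kappa_R)$.
\end{assumption}

The \emph{problem constants} are $d$, $\sigma$, the $\kappa$'s in use, and upper bounds on $f(x_0)-f_{\min}$ and $\dist(x_0,\M)$. Our algorithm needs only $d$ and $p$.

The main theorem of Felice, Shashaani and Roberts \cite{FSR} says that the iterates of SQP-ASTRO-DF satisfy $\|c(X_k)\|\to0$ and $\chi(X_k)\to0$ almost surely. They require sub-exponential noise, bounded $c$ and full rank everywhere. They impose the singular value bounds along their iterates, while Assumption~\ref{as:c} imposes them near $\M$, independently of any algorithm.

We obtain the same two limits for a different algorithm, together with a rate. After $n$ calls the residual is almost surely at most $n^{-1/\vartheta+o(1)}$, with $\vartheta$ as follows (Theorem~\ref{th:main}).
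\begin{center}
\begin{tabular}{l|ccccc}
 & $m\le3$ & $m=4$ & $5\le m\le8$ & $9\le m\le12$ & $m>12$\\\hline
$\theta(m)$, Assumptions 1--3 & $4$ & $9/2$ & $5$ & $3+m/4$ & $6$\\
$\thb(m)$, Assumptions 1--4 & $4$ & $4$ & $4$ & $2+m/4$ & $6-24/(m+12)$
\end{tabular}
\end{center}
For example, a problem with a bounded level set and the size of the activity network in \cite{FSR} ($d=13$, $p=1$) has exponent at most $5$. For $m\le8$ and for $m\ge20$, both rows are the best worst-case exponents that depend only on $m$ (Theorem~\ref{th:lower}). We do not prove optimality for $9\le m\le19$.

Only calls are counted. The algorithm also makes $\eps^{-O(d)}$ evaluations of $c$, so it establishes what is achievable and is not meant as a practical solver.

\section{Related Works}

SQP-ASTRO-DF builds on ASTRO-DF \cite{SHP}, and \cite{FSR2} extends it to inequality constraints with convergence along a subsequence. For a Lipschitz gradient and independent noise, the best sample bound we know is $\widetilde O(\eps^{-6})$, even without constraints \cite{HSP}. The order $\eps^{-4}$ in \cite{HSP,SCD} uses common random numbers and regularity of the sample paths, which we do not assume. Other analyses of stochastic SQP include \cite{FLN,Na}.

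With exact oracles, Vavasis \cite{Vav} showed that fixing the dimension can lower the exponent. Bubeck and Mikulincer \cite{BM} introduced gradient flow trapping, which was developed further in \cite{HZ,ZSS}. The preprints \cite{Fix,GD} prove that gradient descent is optimal on $\R^d$ in large enough fixed dimension, and \cite{Fix} shows that randomization helps in low dimension. These works are the closest to ours in technique.

Several of our ingredients come from this literature or are classical. The shell test is a trapping step as in \cite{BM,HZ}, and the distance penalty goes back to Ekeland \cite{Eke}. Random sampling before local search is due to Aldous \cite{Ald}, and the median of means to Nemirovski and Yudin \cite{NY}. Hidden valleys underlie the lower bounds in \cite{Ald,Vav,BM,GD}. Our curved feasible sets use spirals of the kind found in the embeddings of Nash and Assouad \cite{Nash,Ass}. The contribution here is to determine the exponents for \eqref{eq:prob}, where coarse function values are cheaper than fine ones and the feasible set can be far from flat at large scales.

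\section{Inexact Models near the Feasible Set}

For a tolerance $\eps\in(0,1/2]$ set
\[
K=\big\lceil e^{\sqrt{\log(1/\eps)}}\big\rceil,\qquad \mu=\eps/K,\qquad \Delta=\eps/K^2,\qquad V=\{v\in\eps^4\Z^d:\|c(v)\|\le\eps^3\}.
\]
The algorithm moves on $V$. All lemmas are asserted for $\eps$ below a threshold that depends only on the problem constants, as do the constants in $O(\cdot)$. We write $a\lessapprox b$ for $a\le K^{O(1)}b$. Balls are closed.

To estimate $f$ at a point with radius $h\in(0,1]$, take the median of $K$ means of $\lceil h^{-4}\rceil$ calls each. The \emph{model at $z$ with radius $h$} is the affine function $\hat f$ interpolating such estimates at $z,z+he_1,\dots,z+he_d$. It costs $O(Kh^{-4})$ calls. It is \emph{accurate} if all $d+1$ errors are at most $2\sigma h^2$.

\begin{lemma}\label{lem:model}
Given the past, a model is accurate with probability at least $1-(d+1)e^{-K/8}$. An accurate model satisfies $|\hat f-f|=O(h^2)$ on $B(z,\sqrt d\,h)$.
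\end{lemma}
\begin{proof}
By Chebyshev's inequality, each mean errs by more than $2\sigma h^2$ with probability at most $1/4$. By Hoeffding's inequality, at least half of them do so with probability at most $e^{-K/8}$. For an accurate model the forward differences equal $\nabla f(z)+O(h)$, and Taylor's formula gives the second claim.
\end{proof}

The next lemma contains everything we need about the constraints. An \emph{$h$-cube} is a half-open cube of the grid $h\Z^d$.

\begin{lemma}\label{lem:geo}
\begin{enumerate}
\item[(a)] If $\|c(x)\|\le\kappa_c$, then $\dist(x,\M)\le\|c(x)\|/\kappa_{\min}$. Every point of $\M$ is within $\sqrt d\,\eps^4$ of $V$.
\item[(b)] If $\Delta\le h\le r\le K^2$, the number of $h$-cubes meeting $V\cap B(x,r)$ is $\lessapprox(r/h)^m$.
\item[(c)] If $x\in V$ and $f(x)-f(y)\le\eps\Delta/4$ for all $y\in V\cap B(x,\Delta)$, then $\chi(x)\le\eps$.
\end{enumerate}
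\end{lemma}
\begin{proof}
(a) Along the flow $\dot x=-\A(x)^+c(x)$, the value of $c$ is multiplied by $e^{-t}$ and the speed is at most $\|c\|/\kappa_{\min}$. Integration gives the first claim. Rounding a point of $\M$ to the lattice changes $c$ by $O(\eps^4)\le\eps^3$.

(b) Let $r_0=\kappa_{\min}/(2\kappa_{Lc})$, $z\in\M$ and $y,y'\in\M\cap B(z,r_0)$. Since $c(y)=c(y')$, we have $\|\A(z)(y-y')\|\le\kappa_{Lc}r_0\|y-y'\|$. So projection onto the $m$-dimensional space $\ker\A(z)$ shrinks $\|y-y'\|$ by a factor of at most $2$. The set $\M\cap B(x,2r)$ is covered by $O(K^{2d})$ such balls. Hence its $h$-separated subsets have $\lessapprox(r/h)^m$ points. By (a), each cube being counted is within $h$ of this set.

(c) Take a unit vector $u\in\ker\A(x)$ with $\nabla f(x)^\top u=-\chi(x)$. Then $\|c(x+\Delta u/2)\|=O(\Delta^2)$. By (a), some $y\in V\cap B(x,\Delta)$ equals $x+\Delta u/2+O(\Delta^2)$. Thus $\chi(x)\Delta/2\le f(x)-f(y)+O(\Delta^2)$, and $\chi(x)\le\eps/2+O(\Delta)\le\eps$.
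\end{proof}

\section{Multiscale Trust-Region Algorithm}

Let $D_j=K^{-j}$, and let $j(t)$ be the largest $j$ with $D_j\ge\eps^t$. The recursion below has a last level $J\le j(2)\le2\sqrt{\log(1/\eps)}$, so $2^J\le K^2$. Define
\[
\varphi_j^x(y)=f(y)+(j+1)\mu\|y-x\| .
\]
The routine $\Drop(j,x,\Omega)$ takes $x\in\Omega\subset V$. It either \emph{returns} a point to its caller or \emph{halts} the whole computation at the current tolerance with an output.

\medskip\noindent\textbf{Algorithm 1:} $\Drop(j,x,\Omega)$.

\smallskip\noindent\emph{Case $j=J$.} Repeat the following $\lceil D_J/(\mu\Delta)\rceil$ times, then return $x$. Build a model at $x$ with radius $\Delta$, and let $y$ minimize it over $\Omega\cap B(x,\Delta)$. If $\hat f(x)-\hat f(y)<(J+4)\mu\Delta$, halt with $x$. Otherwise set $x\leftarrow y$.

\smallskip\noindent\emph{Case $j<J$.} Put $h=\sqrt{D_{j+1}}/K$, $\eta=D_{j+1}/10$ and $r=\min\{D_j/\mu,K^2\}$. A \emph{cell} is a nonempty intersection of $\Omega$ with an $h$-cube. Two cells are neighbors if the closures of their cubes meet. When a cell is first needed, build a model with radius $h$ at the center of its cube and keep it for this invocation. Let $\hat\varphi$ be $\varphi^x_{j+1}$ with $f$ replaced by these models.
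\begin{enumerate}
\item From the $N$ cells meeting $B(x,r)$, draw $\lceil K\sqrt N\rceil$ independently and uniformly. Let $y'$ minimize $\hat\varphi$ over their union. Set $y_1=y'$ if $\hat\varphi(y')\le\hat\varphi(x)-2\eta$, and $y_1=x$ otherwise.
\item Set $y_2=\Drop(j+1,y_1,\Omega)$. Call a point $y$ \emph{low} if $\hat\varphi(y)\le\hat\varphi(y_2)+2\eta$.
\item Start a list with the cell of $y_2$, and examine each listed cell once. If it contains a low $y$ with $\|y-x\|\ge D_j/\mu$, return $y$. Otherwise, if it contains a low point, append its unlisted neighbors.
\item Let $y_3$ minimize $\hat\varphi$ over the union $\Omega'$ of the listed cells. Return $\Drop(j+1,y_3,\Omega')$.
\end{enumerate}

\noindent\textbf{Algorithm 2:} $\Solve(\eps)$. Let $b=6-\thb(m)$. Start two independent runs from a point $x$ of $V\cap B(x_0,K)$ nearest to $x_0$. Alternate their calls and output the result of the first halt. If there is no such $x$, or if $\eps^{-7}$ calls have been spent, output $x_0$.
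\begin{itemize}
\item \emph{Run A, if $m\le4$.} Put $h=\sqrt\mu/K$. Among the shells $\{y\in V:\rho\le\|y-x\|\le\rho+h\}$ with $\rho\in[1,2]\cap h\Z$, choose one meeting the fewest $h$-cubes. Build models with radius $h$ for these cubes and at $x$. If a point $y$ of the shell has $\hat f(y)\le\hat f(x)-\mu/2$, set $x\leftarrow y$ and repeat this \emph{shell test}. Otherwise fix $\Omega=V\cap B(x,\rho+h)$ and $J=j(b)$, and iterate $x\leftarrow\Drop(0,x,\Omega)$.
\item \emph{Run A, if $m\ge5$.} With $J=j(\max\{b,1\})$, iterate $x\leftarrow\Drop(j(1),x,V)$.
\item \emph{Run B.} With $J=j(b)$, iterate $x\leftarrow\Drop(0,x,V)$.
\end{itemize}
The iterates of the method are $X_k=\Solve(2^{-k})$, $k\ge1$.

\section{Convergence Analysis}

Call $(x,\Omega)$ \emph{$j$-closed} if every $y\in\Omega$ with $\varphi^x_j(y)\le f(x)$ satisfies $V\cap B(y,\Delta)\subset\Omega$. The triangle inequality gives
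\begin{equation}\label{eq:tri}
\varphi_j^x(y)-\varphi_j^x(x')\le\varphi_j^{x'}(y)-f(x').
\end{equation}
Hence $j$-closedness passes from $(x,\Omega)$ to $(x',\Omega)$ when $x'\in\Omega$ and $\varphi_j^x(x')\le f(x)$. It also implies $(j+1)$-closedness. We first show that $\Drop$ is correct.

\begin{lemma}\label{lem:correct}
Suppose that all models are accurate and $(x,\Omega)$ is $j$-closed. Then $\Drop(j,x,\Omega)$ either halts at a point of $V$ with $\chi\le\eps$, or returns $y\in\Omega$ with $\varphi_j^x(y)\le f(x)-D_j$.
\end{lemma}
\begin{proof}
We use downward induction on $j$. For $j=J$ the model error is $O(\Delta^2)\le\mu\Delta$. An accepted step from $x$ to $y$ therefore has $\varphi_J^x(y)\le f(x)-\mu\Delta$. By \eqref{eq:tri}, these decreases add up and closedness persists, so each minimization is over all of $V\cap B(x,\Delta)$. At a halt, no point of that set lowers $f$ by more than $(J+6)\mu\Delta\le\eps\Delta/4$, and Lemma~\ref{lem:geo}(c) applies.

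For $j<J$ write $\varphi=\varphi_{j+1}^x$. Then $|\hat\varphi-\varphi|=O(h^2)\le\eta$. Let $\varphi_*$ be the minimum of $\varphi$ over the drawn cells. Step 1 ensures
\[
\varphi(y_1)\le\min\{f(x),\ \varphi_*+4\eta\}.
\]
So $(y_1,\Omega)$ is $(j+1)$-closed. If Step 2 does not halt, then \eqref{eq:tri} gives $\varphi(y_2)\le\varphi(y_1)-10\eta$. Every low point $y$ thus satisfies
\begin{equation}\label{eq:low}
\varphi(y)\le\varphi(y_2)+4\eta<\min\{f(x),\varphi_*\}.
\end{equation}
A point returned in Step 3 has $\varphi_j^x(y)=\varphi(y)-\mu\|y-x\|\le f(x)-D_j$, as required.

Otherwise the list stays in a bounded set and Step 4 is reached. Let $y\in\Omega'$ satisfy $\varphi^{y_3}_{j+1}(y)\le f(y_3)$. By \eqref{eq:tri}, $\varphi(y)\le\varphi(y_3)$. So $\hat\varphi(y)\le\hat\varphi(y_3)+2\eta\le\hat\varphi(y_2)+2\eta$, and $y$ is low. By \eqref{eq:low} and $j$-closedness, $V\cap B(y,\Delta)\subset\Omega$. All neighbors of the cell of $y$ are listed and $\Delta\le h$, so this set lies in $\Omega'$. Thus $(y_3,\Omega')$ is $(j+1)$-closed.

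The last invocation cannot return. A returned point would have $\varphi\le\varphi(y_3)-10\eta$, while $\varphi\ge\varphi(y_3)-2\eta$ on $\Omega'$. So it halts correctly.
\end{proof}

Call the draw in Step 1 \emph{good} if at most $\sqrt N$ of the $N$ cells contain a point with $\varphi<\varphi_*$. Rank the cells by their minimum of $\varphi$. A bad draw misses the best $\lceil\sqrt N\rceil$ cells, which has probability at most $e^{-K}$. Good draws keep the list in Step 3 short.

\begin{lemma}\label{lem:cost}
An invocation at level $J$ uses $\lessapprox\eps^{-6}D_J$ calls. Now let $J=j(b)$, let the hypotheses of Lemma~\ref{lem:correct} hold, and let all draws be good. Suppose that in this and every nested invocation below level $J$, either $D_j/\mu\le K^2$ or all low points lie within $K^2$ of its base point $x$. Then the invocation uses $\lessapprox\eps^{-\thb(m)}$ calls in total.
\end{lemma}
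\begin{proof}
The first claim follows by counting steps. At a level $j<J$, a cell whose neighbors are appended meets $B(x,r)$. By \eqref{eq:low}, it also contains a point with $\varphi<\varphi_*$. There are at most $\sqrt N$ such cells, so the invocation itself builds $O(K\sqrt N)$ models.

Write $D_j=\eps^t$ with $0\le t\le b$. By Lemma~\ref{lem:geo}(b), these models cost
\[
\lessapprox h^{-4}(r/h)^{m/2}\lessapprox\eps^{-e(t)},\qquad e(t)=2t+\tfrac m4\min\{t,2-t\}.
\]
The maximum of $e$ on $[0,b]$ is attained at $t=2$ if $m\le8$, at $t=1$ if $8\le m\le12$, and at $t=b$ if $m\ge12$. In each case it equals $\thb(m)$. Also $\eps^{-6}D_J\le K\eps^{-\thb(m)}$. Finally, there are at most $2^{J+1}\le2K^2$ invocations.
\end{proof}

The main result follows from these two lemmas.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:f}--\ref{as:n} hold. Put $\vartheta=\thb(m)$ if Assumption~\ref{as:b} holds, and $\vartheta=\theta(m)$ otherwise.
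\begin{enumerate}
\item[(i)] For all small $\eps$, with probability at least $1-\eps$, $\Solve(\eps)$ outputs a point with $\|c\|\le\eps^3$ and $\chi\le\eps$ after at most $\eps^{-\vartheta}\exp\big(O(\sqrt{\log(1/\eps)})\big)$ calls.
\item[(ii)] Almost surely, $\|c(X_k)\|\to0$ and $\chi(X_k)\to0$. Moreover, the latest iterate $X(n)$ available after $n$ calls almost surely satisfies
\[
\chi(X(n))\le n^{-1/\vartheta+o(1)},\qquad\|c(X(n))\|\le n^{-3/\vartheta+o(1)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Except with probability $O(\eps^{-7}e^{-K/8})\le\eps$, the first $\lceil\eps^{-7}\rceil$ models and draws of each run are accurate and good. Assume this event. At the starting point, $f$ is at most $f(x_0)+\kappa_{\rm ug}\dist(x_0,\M)+O(\eps^4)$, so it can fall by only $O(1)$. Every pair $(x,V)$ is closed, so any halt in a run using $\Omega=V$ is correct.

\emph{Run B under Assumption~\ref{as:b}.} No base point or low point has a larger value of $f$ than the starting point. By Lemma~\ref{lem:geo}(a), they all lie in $B(x_0,\kappa_R+1)$, so Lemma~\ref{lem:cost} applies. Each return lowers $f$ by at least $1$. The run therefore halts after $\lessapprox\eps^{-\thb(m)}$ calls.

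\emph{Run A with $m\ge5$.} Each return lowers $f$ by at least $\eps$, so there are $O(1/\eps)$ top-level invocations. For $j\ge j(1)$ we have $D_j/\mu\le K^2$. By Lemma~\ref{lem:cost}, each invocation costs $\lessapprox\eps^{-\thb(m)}$ if $m\le12$. If $m>12$, then $J=j(1)$ and each costs $\lessapprox\eps^{-5}$. The total is $\lessapprox\eps^{-\theta(m)}$.

\emph{Run A with $m\le4$.} There are about $1/h$ shells, each cube meets $O(1)$ of them, and $\lessapprox h^{-m}$ cubes meet $V\cap B(x,3)$. A shell test thus costs $\lessapprox h^{1-m}h^{-4}\lessapprox\eps^{-(m+3)/2}$. Its model errors are at most $\mu/8$. So each move lowers $f$ by at least $\mu/4$, and all tests together cost $\lessapprox\eps^{-(m+5)/2}$.

When a test makes no move, $f(y)>f(x)-3\mu/4$ on the shell, and hence $\varphi^x_0(y)>f(x)$ there. Since $\Delta\le h$, the pair $(x,\Omega)$ is $0$-closed, and it remains so after each return. As $\Omega$ has diameter at most $6$, Lemmas~\ref{lem:correct} and~\ref{lem:cost} give a correct halt after $\lessapprox\eps^{-4}$ more calls. Finally, $\max\{4,(m+5)/2\}=\theta(m)$.

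All these bounds are far below $\eps^{-7}$, and alternating the runs at most doubles them.

(ii) By the Borel--Cantelli lemma, the conclusion of (i) almost surely holds for $\eps=2^{-k}$ and all large $k$. Every round is finite. So rounds $1,\dots,k+1$ use at most $2^{\vartheta k+o(k)}$ calls, and $X(n)=X_k$ implies $2^{-k}\le n^{-1/\vartheta+o(1)}$.
\end{proof}

\section{Lower Bounds}

In this section $F(x,\xi)=f(x)+\xi$ with standard Gaussian $\xi$, and the algorithm knows $c$ completely. The symbols $O,\lesssim,\gtrsim,\asymp$ hide constants independent of $\eps$ and of the parameter $T$ used below.

Call an exponent $\vartheta$ \emph{necessary} if, for some values of the problem constants and all small $\eps$, every randomized algorithm that outputs an $\eps$-solution with probability at least $1/2$ on all such problems needs a budget of $\gtrsim\eps^{-\vartheta}$ calls. Multiplying $\eps$ by a constant does not affect this notion. We may also increase $p$ at fixed $m$ by adding coordinates constrained to be zero.

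\subsection{Two tools}

Our random objectives depend on finitely many independent variables. A \emph{cut} is the $\sigma$-field generated by some of them.

\begin{lemma}\label{lem:var}
Let $\F_1,\dots,\F_\nu$ be cuts. Suppose that for all $x$ and all outcomes,
\[
\sum_t\Var(f(x)\mid\F_t)\le\kappa,\qquad\max_t\PP(x\text{ is an $\eps$-solution}\mid\F_t)\le\tfrac1{10}.
\]
Then success with probability at least $1/2$ requires at least $\nu/(100\kappa)$ calls.
\end{lemma}
\begin{proof}
Suppose that fewer calls suffice, and let $x_1,x_2,\dots$ be the points called. Write $v_t(x)=\Var(f(x)\mid\F_t)$. By averaging, $\E\sum_iv_t(x_i)\le1/100$ for some $t$. Reveal $\F_t$ to the algorithm, and make it quit before any call that would take this sum above $1/10$. By Markov's inequality it still succeeds with probability at least $0.4$.

Let $P$ be the resulting joint law of the instance and the transcript. Let $P'$ be the law when calls are answered using $\E[f(x)\mid\F_t]$ in place of $f(x)$. Under $P'$, the transcript and the instance are independent given $\F_t$. So $P'(\text{success})\le0.1$, and the chain rule gives
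\[
\mathrm{KL}(P'\|P)=\tfrac12\E'\sum_iv_t(x_i)\le\tfrac1{20}.
\]
Pinsker's inequality yields $0.4\le0.1+\sqrt{1/40}$, which is false.
\end{proof}

\begin{lemma}\label{lem:four}
For all $m$ and $p$, the exponent $4$ is necessary under Assumptions \ref{as:f}--\ref{as:b}.
\end{lemma}
\begin{proof}
On $\R^m$ take $f(x)=2\eps\sqrt{\eps^2+\|x-a\|^2}+\omega(\|x\|)$, with $a$ uniform on $\{3i\eps e_1:1\le i\le10\}$. Here $\omega$ is smooth, convex, zero on $[0,1]$ and eventually of slope $1$. The gradients of the two terms have nonnegative inner product, so all $\eps$-solutions lie in $B(a,\eps)$. These ten balls are disjoint, and $\Var f(x)=O(\eps^4)$. Apply Lemma~\ref{lem:var} with one trivial cut.
\end{proof}

From now on $n=m-1$, and we use coordinates $(z,y)\in\R\times\R^n$, calling $z$ time. Fix a smooth even $\psi$ equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$, with $\psi'<0$ in between. A \emph{bump} is a function
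\[
\psi_{\gamma,r}(y)=\prod_i\psi\big((y_i-\gamma_i)/r_i\big),
\]
where a scalar $r$ means equal radii. Its \emph{floor} is the set where it equals $1$. Centers and radii may depend on $z$, with first derivatives $O(1)$ and second derivatives $O(1/r_{\min})$. The bump then has gradient $O(1/r_{\min})$ and Hessian $O(1/r_{\min}^2)$, and $|\partial_z\psi_{\gamma,r}|=O(\|\nabla_y\psi_{\gamma,r}\|)$.

To \emph{move} a quantity from one value to another during a time interval means to interpolate with a fixed smooth nondecreasing step function, rescaled to that interval and constant near its ends. We also fix a smooth $Z$ with $Z=0$ on $(-\infty,0]$, $0\le Z'\le1$, and $Z'=1$ on $[1,\infty)$.

\begin{lemma}\label{lem:reg}
Let $s>0$ and $H\ge0$ be constants. Then $\|\nabla g\|\gtrsim s$ on the closure of any open set where, up to an additive constant, one of the following holds.
\begin{enumerate}
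\item[(R1)] $g=sz-\alpha(z)\psi_1-H\psi_2$ for concentric bumps $\psi_1,\psi_2$, where $\alpha'=2s$ and $\alpha\gtrsim sr$ for every radius $r$ of $\psi_1$.
\item[(R2)] $g=sz-HU$, where $\partial_zU\le O(\|\nabla_yU\|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (R1), the $y_i$-derivatives of the two bumps have the same sign and cannot cancel. Hence $\partial_zg=s(1-2\psi_1)+O(\|\nabla_yg\|)$, which settles the case $\psi_1\notin[1/4,3/4]$. Otherwise all factors of $\psi_1$ are at least $1/4$ and one is at most $(3/4)^{1/n}$. Then $\|\nabla_yg\|\ge\alpha\|\nabla_y\psi_1\|\gtrsim s$. In (R2), $\partial_zg\ge s-O(\|\nabla_yg\|)$.
\end{proof}

\subsection{Curved feasible sets}

We build a feasible set on which two coordinates are stretched in turn. A valley can hide in the stretched coordinate while it picks a new random position in the other one. An algorithm must then pay for almost $1/\eps$ separate searches.

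\begin{lemma}\label{lem:curved}
Let $m\ge3$, let $k>10$ be an integer, and let $p\ge m+4k$. Under Assumptions \ref{as:f}--\ref{as:n}, the exponent $(1-5/k)\min\{5,(m+5)/2\}$ is necessary.
\end{lemma}
\begin{proof}
Take $p=m+4k$ and $\ell=\eps^{-5/k}$.

\emph{The feasible set.} For $\tau\in[0,k]$, let $\rho_j(\tau)$ move from $0$ to $\ell$ during $[j-1,j]$. Define
\[
\Gamma_\tau(t)=\big(t,\ \rho_1e^{\mathrm it},\ \rho_2e^{\mathrm i\ell t},\dots,\rho_ke^{\mathrm i\ell^{k-1}t}\big)\in\R\times\mathbb C^k .
\]
This curve has constant speed $a(\tau)$, with $a\asymp(1+\rho_j)\ell^{j-1}$ for $\tau\in[j-1,j]$. Thus $a(0)=1$ and $N:=a(k)\asymp\eps^{-5}$. We claim that
\begin{equation}\label{eq:sep}
\|\Gamma_\tau(t)-\Gamma_\tau(t')\|\gtrsim\min\{1,a(\tau)|t-t'|\}.
\end{equation}
Number the components from $0$ and let $\tau\in[j-1,j]$. If $|t-t'|\ge1$, use component $0$. If $\ell^{-i}\le|t-t'|\le\ell^{1-i}$ with $1\le i<j$, use component $i$. If $|t-t'|\le\ell^{1-j}$, use components $j-1$ and $j$.

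The schedule below specifies deterministic functions $\tau_1(z),\tau_2(z)$, whose derivatives are $O(1/\ell)$. Set
\[
\Gamma(z,y)=\big(z,\Gamma_{\tau_1(z)}(y_1),\Gamma_{\tau_2(z)}(y_2),y_3,\dots,y_n\big)\in\R^p .
\]
Put $a_i(z)=a(\tau_i(z))$ for $i\le2$, and $a_i=1$ otherwise. The functions $\rho_j(\tau_i(z))$ and $\log a_i(z)$ have bounded derivatives. Within unit time of any $z_0$, we measure derivatives in the \emph{local coordinates} $(z,(a_i(z_0)y_i)_i)$. In them, the derivatives of $\Gamma$ of orders $1$ to $3$ are $O(1)$, because $a\gtrsim(1+\rho_j)\ell^{j-1}$ whenever $\tau\ge j-1$. From \eqref{eq:sep} and $\partial_z\Gamma=O(1)$ we also get
\begin{equation}\label{eq:sep2}
\|\Gamma(z,y)-\Gamma(z',y')\|\gtrsim\min\Big\{1,\ |z-z'|+\sum_ia_i(z)|y_i-y_i'|\Big\}.
\end{equation}

Let $E(z,y)\in\R^{p\times m}$ be the Gram--Schmidt orthonormalization of the Jacobian of $\Gamma$. For $u\in\R^p$ put
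\[
\Theta(z,y,u)=\big(\Gamma+(I-EE^\top)u,\ E^\top u\big)\in\R^p\times\R^m=\R^d .
\]
The part linear in $u$ is an isometry onto the normal space of $(\Gamma,0)$. By the inverse function theorem and \eqref{eq:sep2}, there is a constant $u_0>0$ such that $\Theta$ is a diffeomorphism of $\{\|u\|<2u_0\}$ onto its image. Both $\Theta$ and $\Theta^{-1}$ have bounded first and second derivatives in local coordinates.

Let $\beta(u)=\psi(2\|u\|/u_0)$ and define
\[
c(\Theta(z,y,u))=(1-\beta(u))e_1+\beta(u)\big(u_1(u_1-u_0/4),u_2,\dots,u_p\big),
\]
with $c=e_1$ elsewhere. The right side vanishes only at $u=0$ and $u=u_0e_1/4$, and both zeros are nondegenerate. So $\A$ is Lipschitz and Assumption~\ref{as:c} holds, with constants independent of $\eps$. Where $\|c\|$ is small, $\ker\A$ is the tangent space of the leaf $\{u=\text{const}\}$.

\emph{The valley.} Write $\psi[\gamma,r]$ for the bump with center $\gamma$ and radii $r/a_i(z)$. We first define $g_0=\eps z-G(z,y)$. Initially $\tau_1=\tau_2=0$ and $G=(2+2\eps z)\Psi$, where $\Psi$ moves from the constant $1$ to $\psi[0,1]$ during $[-1,0]$. Then $\tau_1$ moves to $k$ in time $\ell$.

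There follow $\nu=\lfloor1/(\eps\ell)\rfloor$ \emph{slots}. An odd slot begins with $(\tau_1,\tau_2)=(k,0)$ and $G=(2+2\eps z)\psi[\gamma,1]$, where $\gamma=(\gamma_1,0,\dots,0)$ and $|\gamma_1|\le1$. Draw a fresh $v$ uniformly from $[-1,1]^n$ and put $\gamma'=\gamma+(v_1/N,v_2,\dots,v_n)$. Each move below takes unit time unless stated otherwise.
\begin{enumerate}
\item Move the radius to $5$ and wait one unit of time. Denote the resulting bump by $U(y)$.
\item With local time $t\in[0,\ell]$, set
\[
G=(2+2\eps z-\alpha)U+\alpha\,\psi[\gamma+q(\gamma'-\gamma),r],\qquad\alpha=2\eps^2Z(t/\eps),\quad r=\sqrt{\eps(t+\eps)} .
\]
Here $q(t)$ equals $\eps Z(t/\eps-2)$ at first, and is moved to $1$ during $[1/2,1]$. During $[1,\ell]$ move $\tau_2$ to $k$. The second bump is the \emph{lead}. From $t=\eps$ on, including in Step 3, $\alpha'=2\eps$ and the coefficient of $U$ is constant.
\item Move $r$ to $1$. Then move the function $U$ to $\psi[\gamma',2]$, and then move this radius from $2$ to $1$. Now $G=(2+2\eps z)\psi[\gamma',1]$.
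\item Move $\tau_1$ to $0$ in time $\ell$. Then move the center to $(0,v_2,0,\dots,0)$.
\end{enumerate}
Even slots exchange the roles of coordinates $1$ and $2$. After the last slot, move $G$ to $0$. Call its support during this move the \emph{target}. The slots take total time $O(1/\eps)$, and $\alpha=O(r^2)$. So $G=O(1)$ for $z\ge-1$, and $g_0$ has bounded first and second derivatives.

Outside the target we have $\|\nabla g_0\|\gtrsim\eps$, except possibly for $z\in[-1,0]$ and in the windows $0\le t\le2\eps$. Indeed, $\partial_zg_0=-\eps$ for $z\le-1$, and (R1) covers single or concentric bumps. At the remaining times the outer function equals $1$ on the support of the lead, where (R1) applies because $\alpha\gtrsim\eps r$. Off that support (R2) applies, because the outer function is nonincreasing in $z$.

To repair the exceptions, take a small constant $\lambda>0$. Let $g$ be $g_0$ plus the term $\lambda^2\eps\sqrt{1+\|y\|^2}$ and, in each slot, the term
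\[
\lambda\eps\,\psi(4t)\,U(y)\sqrt{\eps^2+\|\tilde y\|^2},\qquad\tilde y_i=a_i(y_i-\gamma_i).
\]
These terms have bounded Hessians and gradients $O(\lambda^2\eps)$ and $O(\lambda\eps)$ respectively. So the bound just proved survives.

For $z\in[-1,0]$, we have $\partial_zg=-\eps$ on $[-1,1]^n$. Elsewhere the $y$-derivatives do not cancel, and $\|\nabla_yg\|\ge\lambda^2\eps/2$. In a window, $|\partial_zg|\ge\eps/2$ on the floor of the lead and wherever $U\le1/4$. At the other points of the window, $\|\tilde y\|\ge\eps$. Collect the two multiples of $\nabla_yU$, whose combined coefficient is negative. Then all contributions to $\partial_{y_i}g$, except the $\lambda^2$ term, have the sign of $\tilde y_i$. Hence $\|\nabla_yg\|\ge\lambda\eps/6-O(\lambda^2\eps)$. Altogether, $\|\nabla g\|\gtrsim\eps$ outside the target.

\emph{The objective.} Let $B(x)=\eps\sqrt{1+z^2}+\lambda^2\eps\sqrt{1+\|y\|^2}$, evaluated at the $m$ ambient coordinates of $x$ in which $\Gamma$ stores $z$ and $y$. Put $f=B+\beta(u)(g(z,y)-B)$ at $x=\Theta(z,y,u)$, and $f=B$ elsewhere. The difference $g-B$ is bounded together with two derivatives, so Assumption~\ref{as:f} holds. Take $x_0=\Theta(0,0,0)$. Where $\|c\|$ is small, $\chi\asymp\|\nabla g\|$. So for a small constant $c_1$, all $c_1\eps$-solutions lie over the target.

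\emph{The variances.} Let $\F_i$, $1\le i\le\nu$, be generated by the vectors $v$ of slots $1,\dots,i-1$. Fix $(z,y)$ in slot $i$, say with $i$ odd, and regard the final move as slot $\nu+1$. Cuts with index above $i$ determine $g(z,y)$.

Given a cut with index below $i$, the random part of $g(z,y)$ is $O(1)$. It vanishes unless $y_1$ is within $O(1/N)$ of $\gamma_1$ or $y_2$ is within $O(1/N)$ of $v_2$. Both $\gamma_1$ and $v_2$ are uniform given the cut. These cuts contribute $O(\nu/N)=O(\eps^4)$ in total.

Given $\F_i$, only the lead is random in Steps 1 and 2. Its second moment at $(z,y)$ is $O(\eps^4)$ for $t\le4\eps$. For $4\eps\le t\le\ell$ it is
\[
\lesssim(\eps t)^2\Big(\frac{\sqrt{\eps t}}{\min\{t,1\}}\Big)^n\lesssim\eps^4+(\eps\ell)^{2+n/2}.
\]
In Steps 3 and 4 the random part vanishes unless $|y_2-v_2|=O(1/N)$, so the variance is $O(1/N)$. Likewise, given any cut, a fixed point lies in the target with probability $O(1/N)$. Lemma~\ref{lem:var} now gives $\gtrsim(\eps\ell)^{-1-\min\{4,2+n/2\}}$ calls, which is the claim.
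\end{proof}

\subsection{Twenty or more degrees of freedom}

Let $m\ge20$. We work with slope $1$, and build a valley of depth about $T$ and width $w=\sqrt T$ from valleys of smaller depth $S$. Write $\Bx(W)=\prod_i[-W_i,W_i]$. Call $(T,S,W)$ \emph{admissible} if
\[
w\le W_i\le S\le T^{4/5},\qquad\prod_i(W_i/w)\ge T^{11/2},
\]
and if, after permuting coordinates, $W_1=S$, $W_2,\dots,W_{18}\ge S^{4/5}$ and $W_{19}\ge S^{31/40}$.

\begin{lemma}\label{lem:passage}
Fix an integer $J\ge0$. For admissible $(T,S,W)$ with $T$ large, there are a number $L\asymp T$, a random smooth $G$ on $[0,L]\times\R^n$, a vector $\gamma_*$ uniform on $\Bx(W)$, and $\nu\asymp T$ cuts with these properties.
\begin{enumerate}
\item[(a)] $G=(20T+2z)\psi_{0,w}$ near $z=0$, and $G=(20T+2z)\psi_{\gamma_*,w}$ near $z=L$. For a constant $C\ge2$, $G$ vanishes unless $y\in\Bx(CW)$.
\item[(b)] $G=O(T)$, $\nabla G=O(w)$, $\nabla^2G=O(1)$ and $\|\nabla(z-G)\|\gtrsim1$.
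\item[(c)] $\gamma_*$ is independent of each cut, and $\sum_t\Var(G(z,y)\mid\F_t)=O(T^{3(4/5)^J})$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $J=0$, move the center from $0$ to $\gamma_*$ in time $T$, and use $\lceil T\rceil$ trivial cuts. For $J\ge1$, put
\[
W'=\big(S^{5/8},\underbrace{S^{4/5},\dots,S^{4/5}}_{17},S^{31/40},S^{1/2},\dots,S^{1/2}\big).
\]
The triple $(S,S^{4/5},W')$ is admissible. Its product has exponent $\frac18+17\cdot\frac3{10}+\frac{11}{40}=\frac{11}2$, and sorting $W'$ in decreasing order gives the last condition. Call the object given by the lemma for this triple and $J-1$ the \emph{child}.

Choose $\lambda\in\R^n$ with
\[
\lambda_1=w,\qquad\max\{w,W_i'\}\le\lambda_i\le W_i,\qquad\prod_i(\lambda_i/w)=T^{5/2}.
\]
This is possible by continuity. Indeed $W_1'\le w$, the smallest choice has product at most $T^{17(0.14)+0.12}=T^{5/2}$, and the largest has product at least $T^{5.2}$. Let $P=\psi_{0,C_0\lambda}$, where $C_0\ge6$ exceeds the child's constant $C$.

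\emph{Construction.} There are $q=\lceil T/S\rceil$ slots. Let $s_1=0$, let $s_2,\dots,s_{q+1}$ be independent and uniform on $\Bx(W)$, and set $\gamma_*=s_{q+1}$. Slot $i$ starts at a time $z_i$ with $G=(20T+2z)\psi_{s_i,w}$. Translate $y$ so that $s_i=0$. During the slot, $G$ is $HU$ plus a \emph{lead}, where $H=20T+2z_i-18S$. Except in Phase 2, the lead is a bump multiplied by $18S+2(z-z_i)$. Phase 2 lasts as long as the child, and each other phase lasts $S$. All random choices are fresh.
\begin{enumerate}
\item Move the radii of $U$ from $w$ to $C_0\lambda$, so that $U=P$. Move the lead's radius from $w$ to $\sqrt S$.
\item Let the lead be a copy of the child.
\item Move the lead's center to a point $\gamma^0$ uniform on $\Bx(\lambda)$.
\item Move its radius to $w$.
\item Let $\tau$ be uniform on $[0,S]$, let $\varsigma$ move from $0$ to $2S$, and put $\zeta=wZ((\varsigma-\tau)/w)$. Center the lead at $\gamma=\gamma^0+\zeta e_1$, and set $U=1-(1-P)(1-\psi_{\gamma,2w})$.
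\item Move $P$ to $0$ in this formula.
\item Move the radius of $U$ from $2w$ to $w$, so that $G$ is again a multiple of one bump.
\item Move its center to $s_{i+1}$.
\end{enumerate}
Property (a) and the upper bounds in (b) follow from the derivative bounds for bumps. Note that displacements are $O(S)$, amplitudes of order $T$ have radii at least $w$, and the lead bump has radius at least $\sqrt S$.

\emph{The gradient.} Phases 1, 7 and 8 fall under (R1), since $S\ge w$. In the other phases $U=1$ on the support of the lead, where (R1) or the induction hypothesis applies. Off that support we use (R2), which needs checking only in Phase 5. There
\[
\partial_zU=-\zeta'(1-P)\,\partial_{y_1}\psi_{\gamma,2w},\qquad0\le\zeta'=O(1).
\]
This is positive only if $y_1>\gamma_1+2w>0$. In that case $\partial_{y_1}P\le0$, so $|\partial_{y_1}U|\ge(1-P)|\partial_{y_1}\psi_{\gamma,2w}|$, as (R2) requires.

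\emph{The variances.} A cut of slot $i$ consists of $s_1,\dots,s_i$, all variables of earlier slots, and one cut of the child in slot $i$. There are $\asymp T$ cuts, each independent of $\gamma_*$. Fix $(z,y)$ in slot $i$. Cuts of later slots give variance zero. We shall use that a convex combination of two independent vectors gives weight at least $1/2$ to one of them.

Consider a cut of an earlier slot. The support of $G(z,\cdot)$ lies in $O(1)$ boxes with sides $O(\lambda_j)$, translated by $s_i$, or in Phase 8 by a convex combination of $s_i$ and $s_{i+1}$. So $G(z,y)\ne0$ with probability $O(\prod_j\lambda_j/W_j)=O(T^{-3})$. These cuts contribute $O(T\cdot T^2\cdot T^{-3})=O(1)$ in total.

Now consider the $O(S)$ cuts of slot $i$. Phase 1 contributes nothing, and Phase 2 contributes $O(S^{3(4/5)^{J-1}})=O(T^{3(4/5)^J})$. In Phases 3--7 the lead is $O(S)$. The randomness of the child's endpoint or of $\gamma^0$ makes it nonzero with probability $O(S^{-11/2}+T^{-5/2})=O(S^{-3})$.

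In Phases 5--7, $HU$ differs from a known multiple of $P$ only if $\zeta>w$ and $\|y-\gamma\|_\infty<4w$. On $\{\zeta>w\}$, $\zeta$ is affine in $\tau$ with slope $-1$. Using $\tau$ for the first coordinate and $\gamma^0$ for the others, this event has probability
\[
O\big((w/S)\,T^{-5/2}\big)=O(S^{-1}T^{-2}).
\]
The same bound holds for $G(z,y)\ne0$ in Phase 8, using either $\gamma$ or $s_{i+1}$. Each of these variances is thus $O(1/S)$, and (c) follows.
\end{proof}

It remains to wind this long valley into a small cube without creating stationary points.

\begin{lemma}\label{lem:fold}
Let $m\ge20$, and let $p$ be arbitrary. Every exponent below $6-24/(m+12)$ is necessary under Assumptions \ref{as:f}--\ref{as:b}. Every exponent below $6$ is necessary under Assumptions \ref{as:f}--\ref{as:n}.
\end{lemma}
\begin{proof}
Let $k=\lfloor n/2\rfloor\ge m/3$. For a large integer $Q$, define $T$, $\Lambda$ and $R$ by $\Lambda=Q^k=T^{1/2-6/m}$ and $R=T/\Lambda$. Split $y=(u,v)\in\R^{n-k}\times\R^k$. Let $W_i=R$ on the $u$-coordinates and $W_i=R/Q$ on the $v$-coordinates. Then $Q\le T^{3/(2m)}$ and $\prod_i(W_i/w)=T^{11/2}$, so $(T,R,W)$ is admissible. Take $G$, $L$ and $C$ from Lemma~\ref{lem:passage}. Put $z_0=2R+T$ and $z_1=z_0+L+2T$, and let $\mathcal S=[-R,z_1]\times\Bx(2CW)$.

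\emph{Winding.} Let $X(z)=z$ for $z\le R$, and move $X'$ from $1$ to $1/\Lambda$ during $[R,2R]$. Let $\ell=C'R$ for a large constant $C'>4C$. Map $\mathcal S$ into $\R\times(\R/\ell\Z)^k\times\R^{n-k}$ by
\[
(z,u,v)\mapsto\big(X(z)+v_k;\ z,\ v_1+z/Q,\dots,v_{k-1}+z/Q^{k-1};\ u\big).
\]
This map is injective. Equal images give $z-z'=j\ell$ with $j\in\Z$. Since $|v_i-v_i'|<\ell/Q$, the other angles successively force $Q,Q^2,\dots,Q^{k-1}$ to divide $j$. If $j\ne0$, then $|X(z)-X(z')|\ge\ell/Q$, so the first coordinates differ.

Pair each angle with one $u$-coordinate. Read each pair as arc length and normal distance about a dilate, of length $\ell$, of a fixed smooth simple closed plane curve that is straight near arc length $0$. For large $C'$ this embeds $\mathcal S$ in $\R^m$. After a uniformly bi-Lipschitz linear map that preserves the first coordinate, we obtain an embedding $\Phi$ with
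\[
\Phi(z,y)=(z+v_k,y)\quad\text{for }|z|\le R .
\]
Both $\Phi$ and $\Phi^{-1}$ have first derivatives $O(1)$ and second derivatives $O(1/R)$. The image lies in $[-C''R,C''R]^m$ for a constant $C''\ge2$. We identify $\mathcal S$ with its image and write $x=(x_1,x')$.

\emph{The function.} Set $B=\Lambda x_1$ off $\mathcal S$, and on $\mathcal S$ set
\[
B=\Lambda X(z)+\Lambda v_k\big(1-\beta(z)\psi_{0,CW}(y)\big).
\]
Here $\beta$ moves from $0$ to $1$ during $[2R,z_0]$ and back to $0$ during $[z_1-T,z_1]$. Then $\nabla B=O(\Lambda)$ and $\nabla^2B=O(1)$. On $\mathcal S$ we have $\partial_zB\ge1-O(1/Q)\ge1/2$. Put $\alpha=20T+2B-2\Lambda X(z_0)$, and note that $\Lambda X(z_0)\le3T$. Define $g_0$ as follows.
\begin{itemize}
\item For $x_1\le0$, let $g_0=B-\alpha\Psi$. As $x_1$ decreases from $0$ to $-R$, take $\Psi=\psi_{0,r}(x')$ with $r$ moving from $w$ to $2C''R$. As $x_1$ decreases further to $-2R$, move $\Psi$ to $1$.
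\item On the part of $\mathcal S$ with $x_1\ge0$ and $z\le z_0$, let $g_0=B-\alpha\Psi$ with $\Psi=\psi_{0,w}(y)$.
\item On $\mathcal S$ with $z_0\le z\le z_0+L$, let $g_0=B-G(z-z_0,y)$. Move the last bump to $0$ during the next $T$ units of time, and call its support there the \emph{target}.
\item Elsewhere let $g_0=B$.
\end{itemize}
The pieces join smoothly. For a parameter $\varrho\in[w,R]$, let $\omega$ be smooth, even and convex with $\omega''=O(1)$, zero on $[-C''R,C''R]$, and of slope $\varrho$ beyond $2C''R$. Set $g=g_0+\sum_{i=1}^m\omega(x_i)$. Then $\nabla g=O(\varrho)$, $\nabla^2g=O(1)$, $g_0\ge-O(T)$ and $g(0)=O(T)$.

\emph{The gradient.} We check that $\|\nabla g\|\gtrsim1$ outside the target. Where $x_1\le-R$ and $\Psi=1$, we have $\partial_{x_1}g\le-\Lambda$. At the other points with $x_1\le-R$, some $|x_i'|$ exceeds $2C''R$, and the corresponding partial derivative has size at least $\varrho$. For $-R\le x_1\le0$, the proof of (R1) applies with slope $\Lambda$. Here $\alpha\asymp T\gtrsim\Lambda r$, and the transverse derivatives of the $\omega$ terms have the same signs as those of $-\Psi$.

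On the second piece, $\partial_zg=(1-2\Psi)\partial_zB$. If $\Psi\in[1/4,3/4]$, then $\alpha\|\nabla\Psi\|\gtrsim w$ dominates $\|\nabla B\|=O(\Lambda)$. On the third piece with $y\in\Bx(CW)$, we have $B=z+\text{const}$, so Lemma~\ref{lem:passage}(b) applies. At all remaining points, either $\partial_zg\ge1/2$ or $\partial_{x_1}g\ge\Lambda$.

\emph{Scaling.} Let $f(x)=\eps^2g(x/\eps)$ and $x_0=0$. For a small constant $c_1$, all $c_1\eps$-solutions lie in the scaled target. Given any cut, a fixed point lies there with probability $O(T^{-11/2})$. So the final move adds $o(1)$ to the sum of the variances of $g$. Lemma~\ref{lem:var} gives
\[
\gtrsim\eps^{-4}\,T^{1-3(4/5)^J}\quad\text{calls}.
\]
If $Q$ is chosen so that $R\asymp1/\eps$, and $\varrho=R$, then Assumptions \ref{as:f}--\ref{as:b} hold with fixed constants and $T\asymp\eps^{-2m/(m+12)}$. If instead $T\asymp\eps^{-2}$ and $\varrho=w$, then Assumptions \ref{as:f}--\ref{as:n} hold with fixed constants. Since $4+2m/(m+12)=6-24/(m+12)$ and $J$ is arbitrary, both claims follow.
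\end{proof}

\begin{theorem}\label{th:lower}
Let $m\le8$ or $m\ge20$, and let $\delta>0$.
\begin{enumerate}
\item[(i)] Under Assumptions \ref{as:f}--\ref{as:n}, the exponent $\theta(m)-\delta$ is necessary for all sufficiently large $p$. If $m\le3$ or $m\ge20$, it is necessary for every $p$.
\item[(ii)] Under Assumptions \ref{as:f}--\ref{as:b}, the exponent $\thb(m)-\delta$ is necessary for every $p$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:four} gives (i) for $m\le3$ and (ii) for $m\le8$. Lemma~\ref{lem:curved}, with $k>\max\{10,25/\delta\}$, gives (i) for $4\le m\le8$. Lemma~\ref{lem:fold} gives both parts for $m\ge20$.
\end{proof}

\section{Conclusion}

Problem \eqref{eq:prob} can be solved almost surely under bounded variance, with a sample exponent that depends only on $d-p$. This exponent is below $6$ when $d-p\le11$, and in every dimension when the level set is bounded. The lower bounds show that the uniform guarantee of Theorem~\ref{th:main}(i) is sharp in the exponent for $d-p\le8$ and $d-p\ge20$. Their hard instances depend on $\eps$, so they concern the worst case and not each fixed problem. Open questions include the exponents for $9\le d-p\le19$, the exact dependence on $p$ without Assumption~\ref{as:b}, and an implementation that needs few constraint evaluations.

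\end{document}
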